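# The Price of Qualitative Optimization: Treewidth Lower Bounds for Preference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many comparisons are needed to find a most preferred outcome when preferences are known only to satisfy the independence conditions of a graph. With $n$ attributes of $d$ values each and treewidth $w$, dynamic programming uses at most $nd^{w+1}$ comparisons. We prove that for every graph and all large $d$, every algorithm needs $d^{\Omega(w/\log w)}$. The bound improves to $d^{\Omega(w)}$ for graphs of bounded degree, and for planar graphs the improved bound holds for all $d\ge2$. No complexity assumption is used. We also determine the exponent, within a constant factor, for a class of directed networks that contains the CUI trees. Finally, we show that CUI networks with three parents per node can require $2^{\Omega(\sqrt n)}$ comparisons, whereas additive models of the same size need polynomially many.

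## 1. Introduction

Graphical models of preference are meant to reduce what a decision maker must tell us before a decision can be made. The graph records judgments of independence. The remaining information is obtained by asking questions, and the simplest question is which of two outcomes is better.

Engel and Wellman (2008) introduced CUI networks, which record conditional utility independence. Their optimization algorithms work by comparing outcomes, and the correctness of these algorithms rests only on the ordinal content of the network. They point out that this can make numeric elicitation unnecessary, and they propose searching for tree structure in order to obtain that benefit. On other networks their algorithm can need exponentially many comparisons. This leaves a basic question: *which independence structures allow a best outcome to be found with few comparisons?*

There is reason to hope that all sparse structures do. If utility is a sum of local terms, polynomially many comparisons suffice whatever the treewidth (Cohen-Addad et al., 2025). We show that this hope fails for preferential independence, on every graph of large treewidth. The exponential cost of dynamic programming is then the cost of information that any method must obtain. We also show that the hope fails for full conditional utility independence.

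## 2. Background

Let $S$ be a set of $n$ attributes, each with $d\ge2$ values. An *outcome* assigns a value to every attribute, and preferences are represented by a real function $U$ on outcomes. For a vertex set $X$ in a graph, $N[X]$ consists of $X$ and its neighbors, and $\partial X=N[X]\setminus X$.

**Definition 1.** Let $P(x)\subseteq S\setminus\{x\}$ for each $x\in S$. We say that $U$ *respects* $P$ if, whenever outcomes $s,s'$ agree on $\{x\}\cup P(x)$, giving $x$ the same new value in both preserves the sign of $U(s)-U(s')$.

This says that the remaining attributes are conditionally preferentially independent of $x$ given $P(x)$. For an undirected graph, $P(x)$ is the set of neighbors of $x$. For a directed acyclic graph (DAG), $P(x)=Pa(x)\cup Dn(x)$ consists of the parents and descendants of $x$.

**Definition 2** (Engel & Wellman, 2008). A DAG is a *CUI DAG* for $U$ if for each $x$ we can write
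$$U=f+gR, \tag{1}$$
where $f$ and $g>0$ depend only on $\{x\}\cup Pa(x)\cup Dn(x)$, and $R$ does not depend on $x$.

A function respects each of its CUI DAGs. A function that respects the undirected skeleton of a DAG also respects the DAG.

**Definition 3.** A *comparison* returns the sign of $U(s)-U(s')$ for two chosen outcomes. For a graph or DAG $G$, let $Q(G,d)$ be the least number of comparisons with which a randomized algorithm can find a maximizer of any $U$ that respects $G$, with probability at least $2/3$. Put
$$e(G)=\liminf_{d\to\infty}\frac{\log Q(G,d)}{\log d}.$$

The algorithm knows $G$, chooses its questions adaptively, and has unlimited computation.

### 2.1 Motivation

Suppose that $U$ is a sum of tables over the cliques of $G$, as it is under conditional additive independence (Bacchus & Grove, 1995). Each outcome selects a subset of the $N$ table entries. Cohen-Addad et al. (2025, Theorem 1.1) show that an optimal member of any family $\mathcal F$ of subsets of $N$ weighted elements can be found with $O(N\log^2N\log|\mathcal F|)$ comparisons. On a square grid this gives $d^{2+o(1)}$ comparisons as $d$ grows, however large the grid.

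Additive functions therefore cannot give a treewidth lower bound. Nor can we take an arbitrary outcome and move it to the top. That would reverse comparisons with nearby outcomes, and independence would repeat those reversals throughout the outcome space, where they are easy to find. We need many candidates, any one of which can be promoted while all the consequences stay hidden and the order stays transitive.

### 2.2 Related Work

Variable elimination goes back to nonserial dynamic programming (Bertelè & Brioschi, 1972). The closest predecessor of our main result is due to Rosenthal (1982), who proved it optimal among *nonoverlapping comparison algorithms*, a restricted class of decomposition procedures. Treewidth lower bounds are also known for other restricted models, such as tropical circuits (Korhonen, 2021). Our bounds place no restriction on the algorithm.

Marx (2010) proved a running time lower bound of $d^{\Omega(w/\log w)}$ for binary constraint satisfaction, assuming the Exponential Time Hypothesis. We use his routing method in the form given by Curticapean, Döring, Neuen, and Wang (2025). As they explain, routing loses the logarithm even on cubic expanders. We avoid that loss for bounded degree by using codes. Our results concern queries, and do not bound the time needed to optimize explicitly tabulated functions.

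Several ingredients are borrowed. Separable orders with no additive representation originate with Kraft, Pratt, and Seidenberg (1959). We use random linear coding on a network (Ho et al., 2006) and the long code (Bellare, Goldreich, & Sudan, 1998). The clustering of approximate codewords is familiar from expander codes (Sipser & Spielman, 1996; Anshu, Breuckmann, & Nirkhe, 2023).

### 2.3 Statement of Results

**Theorem 1.** *There are absolute constants $c>0$ and $k_0$ with the following property. If $G$ is an undirected graph of treewidth $w\ge2$ and maximum degree $\Delta$, then $Q(G,d)\le nd^{w+1}$, and:*

*(a) $e(G)\ge c\,w/\log w$.*

*(b) $e(G)\ge (w+1)/(36(\Delta+1)^2)$.*

*(c) If $G$ has a $k\times k$ grid minor with $k\ge k_0$, then $Q(G,d)\ge d^{ck}$ for every $d\ge2$.*

*The lower bounds hold even if the algorithm may also ask for exact values $U(s)$. They hold for every DAG with skeleton $G$.*

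The upper bound is classical elimination, and the contribution is the lower bounds.

Every graph has a grid minor with $k=\Omega(w^{1/10})$ (Chuzhoy & Tan, 2021). Hence, for any fixed $d\ge2$, a family of graphs can be optimized with quasipolynomially many comparisons **if and only if** its treewidth is polylogarithmic in $n$. Graphs that exclude a fixed minor, such as planar graphs, have $k=\Omega(w)$ (Demaine & Hajiaghayi, 2008). For them, polynomially many comparisons suffice if and only if $w=O(\log n)$.

For directed networks, treewidth is not the only obstacle. Write $An[x]$ for $x$ together with its ancestors.

**Definition 4.** A DAG is *tree-ordered* if, for any two distinct descendants of a node, one is a descendant of the other. Its *matching width* $\mu$ is the maximum, over $x$, of the size of a largest matching among the arcs leaving $An[x]$.

CUI trees, in which each node has at most one child, are tree-ordered with $\mu\le1$. Every DAG with a Hamiltonian path is also tree-ordered.

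**Theorem 2.** *For every tree-ordered DAG $G$ and every $d\ge2$,*
$$d^{\mu}/3-1/2\;\le\; Q(G,d)\;\le\;2n\,d^{3\mu+3}.$$

The last result concerns the cardinal condition (1) itself.

**Theorem 3.** *For every $m\ge1$ there is a DAG on $n=3m(m+1)$ binary attributes, with at most three parents per node, such that at least $2^m/3-1/2$ comparisons are needed to maximize a function known to have it as a CUI DAG.*

A sum of tables over the nodes and their parents in this DAG has at most $16n$ entries, so it needs only $O(n^2\log^2n)$ comparisons.

## 3. Hiding an Optimum

All our lower bounds end with the following standard argument.

**Lemma 4.** *Let $U_c$, $c\in C$, be functions with pairwise disjoint sets of maximizers. Suppose each query has a default answer that is correct for all but at most two $c$. Then success with probability $2/3$ on every $U_c$ requires at least $|C|/3-1/2$ queries.*

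*Proof.* Fix the coins of an algorithm that makes at most $Q$ queries, and run it on the default answers. This is its true run for all but $2Q$ choices of $c$. Its output is correct for at most one of the remaining choices. Averaging over the coins and a uniform $c$ gives $(2Q+1)/|C|\ge2/3$. □

Taking $U_c$ to be the indicator of value $c$ of a single attribute shows that $e(G)\ge1$.

### 3.1 Rigid Codes

The candidates for the optimum will be the words of a code. Let $H$ be a graph with vertex set $V$. A *local code* on $H$ over $\mathbb F_q$ is given by subspaces $\Omega_v\subseteq\mathbb F_q^{N[v]}$, and consists of the words
$$C=\{y\in\mathbb F_q^V:\ y|_{N[v]}\in\Omega_v\text{ for all }v\}.$$

**Definition 5.** A word $p\in\mathbb F_q^V$ is a *fragment* if some nonzero codeword has a support $X$ such that $p$ vanishes outside $X$, and $p|_{N[v]}\in\Omega_v$ whenever $N[v]\subseteq X$.

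If $C\ne\{0\}$, every codeword is a fragment. Given a nonempty set $W\subseteq V$, call $X$ *light* if $|X\cap W|\le|W|/6$, and *heavy* if $|W\setminus X|\le|W|/6$. A word is light or heavy when its support is.

**Definition 6.** A local code is *rigid* if, for some $W$, every nonzero codeword is heavy and every difference of two fragments is light or heavy.

**Lemma 5.**

*(i) There are constants $\Delta_0$ and $q_0$, the latter a power of two, such that for every large $m$ some $\Delta_0$-regular graph on $m$ vertices carries a rigid code over $\mathbb F_{q_0}$ with at least $2^{m/2}$ words.*

*(ii) Let $H$ have $m$ vertices, treewidth $w$ and maximum degree $\Delta$. For every prime power $q>4^m$, it carries a rigid code over $\mathbb F_q$ of dimension at least $\lfloor (w+1)/(6(2\Delta+3))\rfloor$.*

The proof is in the appendix.

### 3.2 Ranking the Codewords

Let $M=\{(v,T):v\in V,\ T\subseteq\Omega_v\}$. Encode each codeword $c$ by the vector $\chi(c)\in\{0,1\}^M$ whose $(v,T)$ entry is $1$ exactly when $c|_{N[v]}\in T$. This encoding is injective.

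The central step is that *any* ranking of the encoded words extends to a completely separable order of the whole cube.

**Lemma 6.** *Let $C\neq\{0\}$ be rigid. For every $h:C\to[0,1]$ there is a function $F_h$ on $\{0,1\}^M$, bounded independently of $h$, with these properties:*

1. *For fixed $h$, the sign of $F_h(z)-F_h(z')$ depends only on $z-z'$.*
2. *$F_h(\chi(c))-F_h(\chi(c'))=h(c)-h(c')$ for all $c,c'\in C$.*
3. *Each value $F_h(z)$ depends on $h$ only through its values at two or fewer codewords, which are determined by $z$. The same holds for the sign of $F_h(z)-F_h(z')$, with codewords determined by $z,z'$.*

*Proof.* For fragments, write $p\approx p'$ if $p-p'$ is light. By rigidity, two fragments that agree on more than $|W|/6$ elements of $W$ satisfy $p\approx p'$. In particular, $\approx$ is transitive, and so it is an equivalence relation. Distinct codewords are inequivalent. Extend $h$ to fragments by setting $h(p)=h(c)$ if $p\approx c\in C$, and $h(p)=0$ if there is no such $c$.

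Let $\Lambda$ be the real span of the vectors $\chi(c)-\chi(c')$. Call a nonzero element of $\Lambda\cap\{-1,0,1\}^M$ a *step*.

*Each step determines two fragments.* For $\delta\in\Lambda$ and $\alpha\in\Omega_v$, put $\nu_v(\alpha)=\delta_{v,\{\alpha\}}$. The following linear identities hold for the generators of $\Lambda$, and hence throughout $\Lambda$:

- $\delta_{v,T}=\sum_{\alpha\in T}\nu_v(\alpha)$, and $\delta_{v,\Omega_v}=0$.
- For $u\in V$ and $\xi\in\mathbb F_q$, the sum $\sigma_u(\xi)=\sum_{\alpha:\,\alpha_u=\xi}\nu_v(\alpha)$ is the same for all $v\in N[u]$.

Let $\delta$ be a step. Then $\nu_v$ is integer valued and sums to zero. Its positive values sum to at most one, since that sum is an entry of $\delta$. Therefore $\nu_v=\mathbf 1_\alpha-\mathbf 1_\beta$ for some $\alpha,\beta\in\Omega_v$, possibly equal. It follows that $\sigma_u=\mathbf 1_{\alpha_u}-\mathbf 1_{\beta_u}$ for $u\in N[v]$.

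Put $X=\{u:\sigma_u\ne0\}$. This set is nonempty because some $\nu_v$ is nonzero. For $u\in X$, define $p^+_u\ne p^-_u$ by
$$\sigma_u=\mathbf 1_{p^+_u}-\mathbf 1_{p^-_u},$$
and let $p^+$ and $p^-$ vanish outside $X$.

Fix $v$, with $\alpha,\beta$ as above. On $N[v]\cap X$ we have $\alpha=p^+$ and $\beta=p^-$, while on $N[v]\setminus X$ we have $\alpha=\beta$. Hence
$$(p^+-p^-)|_{N[v]}=\alpha-\beta\in\Omega_v.$$
So $p^+-p^-$ is a codeword with support $X$, and $X$ is heavy. If $N[v]\subseteq X$, then $p^+$ and $p^-$ restrict to $\alpha$ and $\beta$. Thus both are fragments. Define
$$\psi(\delta)=h(p^+)-h(p^-),\qquad \psi(0)=0.$$
Clearly $\psi(-\delta)=-\psi(\delta)$.

*The function $\psi$ is additive on triangles.* Suppose three steps satisfy $\delta_1+\delta_2+\delta_3=0$. Denote their sets by $X_i$ and their fragments by $p_i^\pm$. At least half of $W$ lies in $X_1\cap X_2\cap X_3$.

At each such coordinate $u$, regard $(p^-_{i,u},p^+_{i,u})$ as an arc on $\mathbb F_q$. None of the three arcs is a loop, and every point has equal indegree and outdegree. They therefore form a directed triangle. So at coordinate $u$ one of the following two patterns holds:
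$$(p_1^-,p_2^-,p_3^-)=(p_2^+,p_3^+,p_1^+),\qquad (p_1^-,p_2^-,p_3^-)=(p_3^+,p_1^+,p_2^+).$$
One of these holds on at least $|W|/4$ coordinates of $W$. The three pairs of fragments that it matches are then equivalent, and their $h$ values cancel:
$$\psi(\delta_1)+\psi(\delta_2)+\psi(\delta_3)=0. \tag{2}$$
Equation (2) also holds if some $\delta_i$ is zero.

*Construction of $F_h$.* Choose a linear functional $\varphi$ that vanishes on $\Lambda$ and has absolute value at least $3$ on the finite set $\{-1,0,1\}^M\setminus\Lambda$. Choose a representative in each class of $\{0,1\}^M$ modulo $\Lambda$, and let $\bar z$ be the representative of $z$. Neither choice depends on $h$. Set
$$F_h(z)=\varphi(z)+\psi(z-\bar z).$$

If $z-z'\notin\Lambda$, then $F_h(z)-F_h(z')$ has the sign of $\varphi(z-z')$, since $|\psi|\le1$. Otherwise it equals $\psi(z-z')$, by (2). This proves properties 1 and 3.

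For $\delta=\chi(c)-\chi(c')\ne0$, the fragments $p^+$ and $p^-$ agree with $c$ and $c'$, respectively, on the heavy set $X$. Hence $\psi(\delta)=h(c)-h(c')$, which is property 2. □

### 3.3 From Codes to Preferences

A function is *pairwise* on $G$ if it is a sum of terms, each depending on one attribute or on the two ends of an edge.

**Definition 7.** A code $C$ is *realized* on $G$ with domain size $d$ if there are a pairwise function $\Psi$ on $G$ and a map $z$ from outcomes to $\{0,1\}^M$ such that:

- each coordinate of $z$ depends on a single attribute;
- $z$ maps the set of maximizers of $\Psi$ onto $\chi(C)$.

**Proposition 7.** *If a nonzero rigid code $C$ is realized on $G$ with domain size $d$, then $Q(G,d)\ge|C|/3-1/2$. This holds even with value queries.*

*Proof.* Put
$$U_h(s)=\Psi(s)+\varepsilon F_h(z(s)).$$
Choose $\varepsilon>0$, independently of $h$, so that $\Psi$ decides every comparison on which it is not tied.

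Suppose $s,s'$ agree on $N[x]$, and change $x$ in both. This preserves $\Psi(s)-\Psi(s')$ and $z(s)-z(s')$. By property 1, it preserves the sign of $U_h(s)-U_h(s')$. Thus $U_h$ respects $G$.

Now let $h$ be the indicator of a codeword $c$. By property 2, every maximizer $s$ of $U_h$ has $z(s)=\chi(c)$. By property 3, the answers for $h=0$ serve as default answers in Lemma 4. □

## 4. Optimization Over Undirected Graphs

This section proves Theorem 1.

### 4.1 The Upper Bound

If $U$ respects $G$, the conditional order over a set $R$ depends only on the values of $\partial R$. Indeed, attributes outside $N[R]$ can be changed one at a time.

Take an elimination ordering $x_1,\dots,x_n$ of width $w$. Let $R_i$ be the component containing $x_i$ in the subgraph induced by $x_1,\dots,x_i$. Then $|\partial R_i|\le w$. For each assignment to $\partial R_i$, we store a best assignment to $R_i$.

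The components of $R_i\setminus\{x_i\}$ are earlier sets $R_j$, whose boundaries lie in $\{x_i\}\cup\partial R_i$. The stored tables therefore give a best completion for each value of $x_i$, and $d-1$ comparisons select among these completions. Each component of $G$ is some $R_i$ with empty boundary, so the tables yield an optimum. The total is at most $nd^{w+1}$ comparisons.

### 4.2 Large Domains

A *layout* of $H$ in $G$ gives each $v\in V$ a connected set $B_v\subseteq S$, and a *host* attribute that lies in $B_u$ for every $u\in N_H[v]$. Its *load* is the largest number of sets $B_v$ that contain one attribute.

**Lemma 8.** *If $H$ has a layout in $G$ of load at most $\ell$ and $q^\ell\le d$, then every local code on $H$ over $\mathbb F_q$ is realized on $G$.*

*Proof.* Using a surjection from its domain, let attribute $x$ hold one copy of the symbol $y_v$ for each $v$ with $x\in B_v$. Let $\Psi$ subtract one for each edge within a set $B_v$ on which the copies of $y_v$ disagree. Let it also subtract one for each $v$ whose host holds a tuple $(y_u)_{u\in N[v]}$ outside $\Omega_v$. The maximizers are exactly the outcomes that hold consistent copies of a codeword. Let $z_{v,T}$ indicate that the tuple at the host of $v$ belongs to $T$. □

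*Proof of Theorem 1(b).* Let $a=\lfloor(w+1)/(6(2\Delta+3))\rfloor$. If $a=0$, the claim follows from $e(G)\ge1$. Otherwise $a\ge(w+1)/(36(\Delta+1))$.

Take $H=G$ and $B_v=N[v]$, with $v$ as its own host. The load is at most $\Delta+1$. Let $q$ be the largest power of two with $q^{\Delta+1}\le d$. For large $d$, Lemma 5(ii) gives a rigid code with at least $q^a$ words. Lemma 8 and Proposition 7 give $e(G)\ge a/(\Delta+1)$. □

*Proof of Theorem 1(a).* Form $G\boxtimes K_t$ by replacing each vertex of $G$ with a clique of size $t$, and joining the cliques of adjacent vertices completely. We use the linkage capacity bound of Curticapean et al. (2025). It states that there is an absolute $c_1>0$ such that, for all sufficiently large $t$, this graph has a set of $m\ge c_1tw/\log w$ vertices within which any disjoint pairs can be joined by vertex-disjoint paths.

Place the graph $H$ of Lemma 5(i) on this set. Split its edges into $\Delta_0+1$ matchings, route each matching, and project the paths to $G$. Let $B_v$ be the union of the projected paths for the edges at $v$. Let the host of $v$ be its projection.

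Each attribute lies on at most $t$ paths per matching, and each path contributes to two sets. So the load is at most $2(\Delta_0+1)t$. Take
$$t=\left\lfloor\frac{\log d}{2(\Delta_0+1)\log q_0}\right\rfloor .$$
For large $d$, Lemma 8 realizes a rigid code with at least $2^{m/2}=d^{\Omega(w/\log w)}$ words. Apply Proposition 7. □

### 4.3 All Domain Sizes

The next lemma, proved in the appendix, handles attributes too small to hold field elements.

**Lemma 9.** *There is a constant $K$ such that the code of Lemma 5(i) is realized, with any domain size $d\ge2$, on every graph with a $Km\times Km$ grid minor.*

*Proof of Theorem 1(c).* If $d<q_0^{\Delta_0+2}$, apply Lemma 9 with $m=\lfloor k/K\rfloor$. Since $d$ is bounded by a constant, the code has $d^{\Omega(k)}$ words.

Otherwise let $t\ge1$ be the largest integer with $q_0^{(\Delta_0+2)t}\le d$. Take the code of Lemma 5(i) with $m=kt$. Give each vertex $v$ an index $i(v)\in\{1,\dots,k\}$, using each index $t$ times.

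Let $B_v$ be the union of the branch sets of the grid minor in row $i(v)$ and in the columns $i(u)$, $u\in N_H[v]$. Choose the host of $v$ in the branch set at position $(i(v),i(v))$. This is a layout of load at most $(\Delta_0+2)t$. Lemma 8 realizes a code with at least $2^{kt/2}=d^{\Omega(k)}$ words.

In both cases, Proposition 7 gives the result for a sufficiently large constant $k_0$. □

The assertion about DAGs follows because every function that respects the skeleton respects the DAG.

## 5. Optimization Over Tree-Ordered Networks

*Proof of Theorem 2, upper bound.* Call a list of assignments to $B\subseteq S$ *sufficient* if it contains a best completion of every assignment to $S\setminus B$. The product of sufficient lists for two disjoint sets is sufficient for their union: in a best completion, replace the two parts in turn by list members.

Suppose $B$ contains all its ancestors, and let $Z$ be a minimum vertex cover of the arcs leaving $B$. By König's theorem, $|Z|$ is the size of a largest matching of these arcs. An attribute outside $B\cup Z$ has no parent or descendant in $B\setminus Z$. Hence the conditional order over $B\setminus Z$ depends only on $Z$.

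We can therefore reduce a sufficient list $\mathcal L$ for $B$. For each assignment to $Z$, keep a best member among those consistent with it, if there are any. This costs at most $|\mathcal L|d^{|Z|}$ comparisons, and leaves a sufficient list of size at most $d^{|Z|}$.

We compute such lists for the sets $An[x]$ in topological order. Consider the ancestors $y$ of $x$ that have no descendant among the ancestors of $x$. Their sets $An[y]$ partition the ancestors of $x$, because the DAG is tree-ordered. An arc leaving $An[y]$ ends at a descendant of $y$, so it ends at $x$ or outside $An[x]$. For any union of these sets, the leaving arcs thus have matching number at most $\mu+1$.

Multiply their lists one at a time, reducing after each product. Then multiply by the list of all values of $x$, and reduce again. Finally, combine the lists for the sinks in the same way. There are at most $2n$ reductions, each costing at most $d^{3\mu+3}$ comparisons. The last list consists of an optimum. □

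*Proof of Theorem 2, lower bound.* Let $y_i\to x_i$, $1\le i\le\mu$, be a matching of arcs leaving $An[x]$. Since the DAG is tree-ordered, each $x_i$ is a descendant of $x$, and hence of every $y_j$.

Choose tables $\theta_i$ that vanish on the diagonal, with all their other entries positive and linearly independent over $\mathbb Q$. For each assignment $c$ to $y=(y_1,\dots,y_\mu)$, put
$$U_c=-\sum_i\theta_i(x_i,y_i)+\varepsilon\,\mathbf 1[y=c],$$
where $\varepsilon>0$ is smaller than every nonzero difference between values of the sum.

Let $s,s'$ agree on an attribute $u$ and on $P(u)$, and change $u$ in both. The difference of the sums is preserved. If $u$ is not among the $y_i$, the indicators are preserved too. If it is, then $s,s'$ agree on all the $x_j$. Either they also agree on all the $y_j$ and remain tied, or their sums differ and decide the comparison. Thus $U_c$ respects $G$.

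Every maximizer of $U_c$ has $y=c$. Lemma 4 applies, with default answers given by $\varepsilon=0$. □

### 5.1 Examples

Start with the path $v_1\to\dots\to v_{2m}$. Adding the arcs $v_i\to v_{2m+1-i}$ for $i<m$ gives a ladder of treewidth two. Its matching width is $n/2$, so it needs $d^{\Omega(n)}$ comparisons.

Adding instead an arc from $v_1$ to every other node gives $\mu\le2$, so $nd^{O(1)}$ comparisons suffice. On this network, the algorithm of Engel and Wellman (2008, Section 6.2) tabulates over all $n-1$ children of $v_1$.

## 6. Optimization Under Full Utility Independence

We now prove Theorem 3. The construction uses the multipliers $g$ in (1) to evaluate a cubic polynomial at a hidden scale.

### 6.1 The Network

There are binary attributes $a_t$ and $x_{j,t}$, for $1\le t\le3m$ and $1\le j\le m$. List them as
$$x_{1,1},\dots,x_{m,1},a_1,\ x_{1,2},\dots,x_{m,2},a_2,\ \dots,\ a_{3m}.$$
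Each attribute except the last has the next one as a parent. In addition, $x_{j,t}$ has the parents $a_t$ and, if $t<3m$, $x_{j,t+1}$. The descendants of an attribute are exactly those listed before it.

Let $j(t)\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$. For $y\in\{0,1\}^m$, define
$$\tau(y)=2^{\sum_j4^jy_j},\qquad g_t=2^{4^{j(t)}a_t},\qquad \Gamma_t=g_1\cdots g_t.$$

The *links of stage $t$* are the pair $(x_{j(t),t},a_t)$ and, if $t<3m$, the pairs $(x_{j,t},x_{j,t+1})$. Give each link $e$ a table $\theta_e$ that vanishes when its ends agree. Let all other entries, over all links, be positive and linearly independent over $\mathbb Q$. For $c\in\{0,1\}^m$, put
$$\Phi=\sum_t\Gamma_t\sum_{e\text{ of stage }t}\theta_e,\qquad
U_c=-\Phi-\varepsilon\Big(\Gamma_{3m}-\tfrac52\tau(c)\Gamma_{2m}+\tau(c)^2\Gamma_m\Big).$$
Choose $\varepsilon>0$ so that, for every $c$, the term $\Phi$ decides all comparisons on which it is not tied.

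We check (1). Terms that involve $x_{j,t}$ involve otherwise only its parents and descendants, so (1) holds for this attribute with $g=1$. For $a_t$, every term that involves a later attribute contains the factor $g_t$ and has no other dependence on $a_t$. So (1) holds with $g=g_t$, and with the remaining terms collected in $f$. The DAG is therefore a CUI DAG for every $U_c$.

### 6.2 The Lower Bound

*Proof of Theorem 3.* Consider distinct outcomes $s,s'$ with $\Phi(s)=\Phi(s')$. The $\Gamma_t$ are positive integers, so linear independence leaves two possibilities for each link of stage $t$:

- its ends agree in $s$ and agree in $s'$; or
- it has the same unequal pair of values in $s$ and $s'$, and $\Gamma_t(s)=\Gamma_t(s')$.

Let *track $j$* consist of all the $x_{j,t}$ and the three $a_t$ with $j(t)=j$. Links connect each track. So if $s,s'$ differ anywhere on a track, they differ everywhere on it, and each is constant on it. Let $J\ne\emptyset$ be the set of these tracks.

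For $t\ge m$, put $i=\lfloor t/m\rfloor\ge1$. Then
$$\log_2\frac{\Gamma_t(s)}{\Gamma_t(s')}=\sum_{j\in J}\pm n_j4^j,\qquad n_j\in\{i,i+1\}.$$
With $j^*=\max J$, the leading term has magnitude at least $i4^{j^*}$. The magnitudes of the other terms total less than $(i+1)4^{j^*}/3$. Hence $\Gamma_t(s)\ne\Gamma_t(s')$. Every link of stage at least $m$ therefore has equal ends, in both outcomes.

Let $y$ and $y'$ be the values of $(x_{j,m})_j$ in $s$ and $s'$. They are distinct. In $s$ we have $\Gamma_{2m}=\Gamma_m\tau(y)$ and $\Gamma_{3m}=\Gamma_m\tau(y)^2$, and likewise in $s'$ with $y'$. The positive number
$$\kappa=\Gamma_m/\tau(y)=2^{\sum_j4^j(a_j-y_j)}$$
is the same for both outcomes, since the tracks in $J$ contribute zero to its exponent. Consequently,
$$U_c(s)-U_c(s')=\varepsilon\kappa\big(\pi(\tau(y))-\pi(\tau(y'))\big),\qquad
\pi(\tau)=-\tau\big(\tau-\tfrac12\tau(c)\big)\big(\tau-2\tau(c)\big).$$

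Distinct values of $\tau$ differ by a factor of at least $16$. We have $\pi(\tau(c))>0$. At every other value, $-\pi(\tau)$ lies between one half of $\max\{\tau\,\tau(c)^2,\tau^3\}$ and that maximum. Thus $\pi$ is negative and strictly decreasing on the values other than $\tau(c)$.

As the default answer, prefer the outcome with smaller $\Phi$, and break ties in favor of smaller $\tau$. This is correct unless $c\in\{y,y'\}$. The unique maximizer of $U_c$ has $\Phi=0$ and $y=c$. Lemma 4 completes the proof. □

## 7. Conclusions

When an undirected graph is read as a statement of preferential independence, its treewidth governs the number of questions needed to reach a best outcome. For graphs of bounded degree, and for graphs that exclude a fixed minor, dynamic programming has the optimal exponent within a constant factor. For tree-ordered networks the corresponding parameter is matching width. Full utility independence gives a compact numeric representation, but it does not ensure that polynomially many comparisons suffice.

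The results are worst-case bounds with poor constants, and the functions of Theorem 3 have a very large numeric range. Three questions remain open. We do not know whether the logarithm in Theorem 1(a) can be removed when degrees are unbounded. For DAGs that are not tree-ordered, we have a lower bound without a matching upper bound. We also have no classification of the networks that become easy when the full condition (1) is assumed.

## Appendix A. Proofs

### A.1 Lemma 5

Two auxiliary statements are needed. Throughout, $H$ has $m$ vertices and maximum degree $\Delta$.

**Lemma 10.** *Let $r\ge0$ be an integer with $q^{r+1}>4^m$. There is a matrix $L\in\mathbb F_q^{V\times V}$, with $L_{vu}=0$ unless $u\in N[v]$, such that every nonzero $y$ satisfies*
$$|\partial\operatorname{supp}y|<|\operatorname{supp}Ly|+r. \tag{3}$$

*Proof.* Choose the permitted entries independently and uniformly. If $y$ has support $X\ne\emptyset$, the entries $(Ly)_v$ for $v\in N[X]$ are independent and uniform.

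Fix $X$ and a set $R\subseteq N[X]$ of size $|X|+r$. Up to scaling, at most $q^{|X|-1}$ words have support $X$. The probability that $Ly$ vanishes on $R$ for one of them is therefore at most $q^{-r-1}$. There are at most $4^m$ pairs $(X,R)$, so some $L$ avoids all these events. For this $L$, the vector $Ly$ has fewer than $|X|+r$ zeros in $N[X]$, which gives (3). □

**Lemma 11.** *Let $L$ satisfy Lemma 10, and let $A\subseteq V$ have size $a$. Suppose that every $X$ with $|\partial X|\le(2\Delta+3)(a+r)$ is light or heavy. Then the light words of*
$$C_1=\{y:\operatorname{supp}Ly\subseteq A\}$$
*form a subspace $C_0$, and $H$ carries a rigid code of dimension at least $a-\dim C_0$.*

*Proof.* By (3), the support of a nonzero word of $C_1$ has boundary smaller than $a+r$. So the word is light or heavy. A sum of two light words cannot be heavy, and hence $C_0$ is a subspace.

Choose $I\subseteq V$ such that restriction $C_0\to\mathbb F_q^I$ is bijective. Define $\Omega_v$ by imposing $(Ly)_v=0$ if $v\notin A$, and $y_v=0$ if $v\in I$. The resulting code $C$ is a complement of $C_0$ in $C_1$. Its nonzero words are heavy. Since $\dim C_1\ge a$, it has the stated dimension.

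Let $p$ be a fragment, with associated support $X$, and let $v\notin A$. Then $(Lp)_v=0$ if $N[v]$ lies inside $X$ or is disjoint from $X$. Otherwise $v\in N[\partial X]$, a set of size at most $(\Delta+1)(a+r)$. Thus two distinct fragments satisfy
$$|\operatorname{supp}L(p-p')|\le a+2(\Delta+1)(a+r).$$
By (3), the support of $p-p'$ has boundary smaller than $(2\Delta+3)(a+r)$. It is therefore light or heavy. □

*Proof of Lemma 5(i).* For a suitable even constant $\Delta_0$ and all large $m$, there is a $\Delta_0$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $\Delta_0/10$ (Friedman, 2008). Tanner's (1984) inequality gives
$$|N[X]|\ge\frac{|X|}{1/100+|X|/m}.$$
Take $W=V$. Light sets then satisfy $|\partial X|\ge4|X|$. Sets that are neither light nor heavy satisfy $|N[X]|>11m/12$, and so $|\partial X|>m/12$.

Put
$$a=r=\left\lfloor \frac{m}{24(2\Delta_0+3)}\right\rfloor,\qquad q_0=2^{48(2\Delta_0+3)}.$$
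Then $q_0^{r+1}>4^m$, and Lemma 11 applies to any set $A$ of size $a$.

If $C_0\ne\{0\}$, it contains a word that equals $1$ on all of $I$. The support $X$ of this word is light, so
$$4\dim C_0\le4|X|\le|\partial X|<2a.$$
In every case the rigid code has dimension at least $a/2$. Its size is at least $q_0^{a/2}>2^m/\sqrt{q_0}$, which exceeds $2^{m/2}$ for large $m$. □

*Proof of Lemma 5(ii).* A graph of treewidth $w$ has a *well-linked* set $W$ of at least $w+1$ vertices: any two subsets of $W$ of equal size $j$ are joined by $j$ vertex-disjoint paths (see Harvey & Wood, 2017). Every path from $N[X]$ to $V\setminus X$ meets $\partial X$. Therefore
$$\min\{|W\cap N[X]|,\ |W\setminus X|\}\le|\partial X|. \tag{4}$$
In particular, every set with boundary at most $|W|/6$ is light or heavy.

Apply Lemma 11 with $r=0$ and a set $A\subseteq W$ of size $a=\lfloor(w+1)/(6(2\Delta+3))\rfloor$. Let $y\in C_1$ have support $X\ne\emptyset$. Since $\operatorname{supp}Ly\subseteq A\cap N[X]$, inequality (3) gives
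$$|\partial X|<|A\cap N[X]|\le|W\cap N[X]|.$$
By (4), $|W\setminus X|\le|\partial X|<a\le|W|/6$. So $y$ is heavy, and $C_0=\{0\}$. □

### A.2 Lemma 9

*Proof.* It suffices to treat $d=2$, since any larger domain can be mapped onto $\{0,1\}$.

Introduce Boolean variables for the bits of each symbol $y_v$, and for each $z_{v,T}$. For a given $v$, the requirements
$$y|_{N[v]}\in\Omega_v,\qquad z_{v,T}=\mathbf 1[\,y|_{N[v]}\in T\,]\quad(T\subseteq\Omega_v)$$
involve a bounded number of variables. Together they are expressed by a CNF formula with $O(m)$ variables and $O(m)$ clauses, none tautological. Its solutions project onto $\chi(C)$.

Form an array of square tiles, with one row per variable and one column per clause. A tile copies its west input to its east output. Its south output is the disjunction of its north input and the literal, if any, that the row's variable contributes to the column's clause. Require $0$ at the top and $1$ at the bottom of every column. The array can be evaluated consistently exactly when the row values satisfy the formula.

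There are three types of tile. Each has a fixed plane circuit of AND and NOT gates, because crossings can be replaced by planar crossover circuits (McColl, 1981). Turn the circuits into a plane graph with penalties as follows:

- A wire is an edge that penalizes disagreement.
- A NOT gate is an edge that penalizes agreement.
- An AND gate with inputs $u,v$ and output $o$ is a triangle with penalty $uv-2uo-2vo+3o$. This is nonnegative and vanishes exactly when $o=uv$.
- Each boundary requirement is a penalty on a single vertex.

The negative of the total penalty is pairwise, and its maximizers are the consistent evaluations. Reading each $z_{v,T}$ from one vertex that carries its row value realizes $C$ on this graph.

Each tile is a fixed plane graph with terminals on its four sides. It is therefore a minor of a grid of fixed size, with the terminals at the midpoints of the sides. The whole graph is then a minor of a $Km\times Km$ grid, for a constant $K$.

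Finally, a realization passes from a minor of $G$ to $G$. Read each vertex term and each coordinate of $z$ from one attribute of the corresponding branch set. Read each edge term from an edge that joins the corresponding branch sets. Add a sufficiently large penalty for disagreement along edges within a branch set. □

## References

Anshu, A., Breuckmann, N. P., & Nirkhe, C. (2023). NLTS Hamiltonians from good quantum codes. In *55th ACM Symposium on Theory of Computing*.

Bacchus, F., & Grove, A. (1995). Graphical models for preference and utility. In *Eleventh Conference on Uncertainty in Artificial Intelligence*, pp. 3–10.

Bellare, M., Goldreich, O., & Sudan, M. (1998). Free bits, PCPs, and nonapproximability: Towards tight results. *SIAM Journal on Computing*, *27*, 804–915.

Bertelè, U., & Brioschi, F. (1972). *Nonserial Dynamic Programming*. Academic Press.

Chuzhoy, J., & Tan, Z. (2021). Towards tight(er) bounds for the excluded grid theorem. *Journal of Combinatorial Theory, Series B*, *146*, 219–265.

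Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R., Panigrahi, D., Pittu, M. R., Schneider, J., & Woodruff, D. P. (2025). Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Curticapean, R., Döring, S., Neuen, D., & Wang, J. (2025). Can you link up with treewidth? In *42nd Symposium on Theoretical Aspects of Computer Science*. arXiv:2410.02606.

Demaine, E. D., & Hajiaghayi, M. (2008). Linearity of grid minors in treewidth with applications through bidimensionality. *Combinatorica*, *28*, 19–36.

Engel, Y., & Wellman, M. P. (2008). CUI networks: A graphical representation for conditional utility independence. *Journal of Artificial Intelligence Research*, *31*, 83–112.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, *195*(910).

Harvey, D. J., & Wood, D. R. (2017). Parameters tied to treewidth. *Journal of Graph Theory*, *84*, 364–385.

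Ho, T., Médard, M., Koetter, R., Karger, D. R., Effros, M., Shi, J., & Leong, B. (2006). A random linear network coding approach to multicast. *IEEE Transactions on Information Theory*, *52*, 4413–4430.

Korhonen, T. (2021). Lower bounds on dynamic programming for maximum weight independent set. In *48th International Colloquium on Automata, Languages, and Programming*.

Kraft, C. H., Pratt, J. W., & Seidenberg, A. (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics*, *30*, 408–419.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing*, *6*, 85–112.

McColl, W. F. (1981). Planar crossovers. *IEEE Transactions on Computers*, *C-30*, 223–225.

Rosenthal, A. (1982). Dynamic programming is optimal for nonserial optimization problems. *SIAM Journal on Computing*, *11*, 47–59.

Sipser, M., & Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory*, *42*, 1710–1722.

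Tanner, R. M. (1984). Explicit concentrators from generalized N-gons. *SIAM Journal on Algebraic and Discrete Methods*, *5*, 287–293.
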